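# Bayesian Tracking of a Fast Random Walk Singles Out the Inverse-Square Allocation of Grid Cells in Commensurate Hierarchies of Modules

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An efficient coding argument for a moving animal predicts that the population of a grid cell module falls as the inverse square of its spacing. The argument requires each module to resolve its own phase. Here we ask what the code can do when the animal moves too fast for any module to do so. We consider Brownian motion, Poisson spikes with Gaussian firing fields, and an unbounded hierarchy of commensurate modules whose geometry repeats with each doubling of scale. In the limit where every module is weak, we prove that the Bayesian decoding error obeys a simple law: the square of its effective diffusion constant is reduced by an explicit quadratic form in the spike rates. Among power-law allocations, the inverse square is the steepest that keeps the error bounded for every diffusion constant $D$ of the animal. At this allocation, the logarithm of the error grows as $D^2$ for large $D$, with a coefficient that we determine exactly.

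## INTRODUCTION

Grid cells fire at the vertices of a triangular lattice (Hafting et al., 2005). They form modules whose spacings increase by a factor of about 1.42 (Stensola et al., 2012). Theories of this organization have mostly treated position as static (Fiete et al., 2008; Mathis et al., 2012; Wei et al., 2015; reviewed by Dorrell and Whittington, 2026). Mosheiff et al. (2016) considered instead a random walk. They computed the local error with which a module of $n$ cells and spacing $\lambda$ follows the animal, and required it to be a fixed small fraction of $\lambda$. This gave the allocation $n\propto\lambda^{-2}$.

Under this allocation all modules have the same safety margin. If the animal moves faster, or firing rates drop, they all lose their phases together, and no coarser module is left to fall back on. Two questions follow. First, is the animal then lost? Second, does the exponent 2 have a meaning for the optimal decoder of the whole code, once errors of entire grid periods are counted?

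Here we answer both questions for unbounded, self-similar hierarchies of commensurate modules. The animal is not lost, but it can be under any steeper power law. Each module accounts for a small part of the motion, which makes the next module slightly more effective. We calculate the cumulative effect by proving matching upper and lower bounds on the Bayesian error.

## RESULTS

### Encoding by a hierarchy of modules

The position $X_t$ is a planar Brownian motion with $X_0=0$ and variance $2Dt$ in each coordinate. We number the modules $i=0,1,2,\dots$, starting from the *smallest* spacing. Module $i$ has a triangular lattice $\Lambda_i$ of spacing $\lambda_i$, and Gaussian firing fields of width $\sigma_i>0$.

As in Mosheiff et al. (2016), cells are Poisson and their phases cover the unit cell uniformly. The module therefore spikes at a constant total rate $R_i\ge0$, proportional to its population. We assume $\sum_iR_i<\infty$. A spike at time $t$ reports its module and the phase of the cell that fired,

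$$\theta=X_t+\xi \pmod{\Lambda_i},\qquad \xi\sim\mathcal N(0,\sigma_i^2I). \tag{1}$$

The trajectory, the spike times and the noises $\xi$ are independent.

Throughout, the hierarchy is assumed to be *self-similar and commensurate*. This means that, for some number $p$ of modules per octave,

$$\Lambda_{i+p}=2\Lambda_i,\qquad \sigma_{i+p}=2\sigma_i,\qquad \Gamma=\Lambda_0\cap\dots\cap\Lambda_{p-1}\ \text{ has rank two}. \tag{2}$$

An example is given by aligned grids with spacings $1,\frac75,2,\frac{14}5,4,\dots$, whose ratios alternate between 1.40 and 1.43. Other fractions bring all the ratios as close to $\sqrt2$ as desired.

We study the full mean square error (MSE) of the Bayesian decoder,

$$\Delta^2(t)=\mathbb E\,\big|X_t-\mathbb E[X_t\mid\text{spikes up to }t]\big|^2 .$$

Without spikes, $\Delta^2(t)=4Dt$. We call $G_i=R_i\lambda_i^2$ the *strength* of module $i$. The ratio $G_i/D$ measures how many spikes the module emits while the animal crosses one grid period. The inverse-square allocation makes all strengths equal.

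### Weak modules combine in quadrature

When $G_i\ll D$, the animal typically crosses many periods between spikes. Occasionally, however, two spikes are close in time, and their phase difference carries information about the displacement between them.

To quantify this, let $\zeta_w\sim\mathcal N(0,wI)$, and let $\xi,\xi'$ be independent noises of modules $i,j$. Define

$$Z=\zeta_w+\xi'-\xi \pmod{\Lambda_i+\Lambda_j},\qquad \psi_{ij}^w(Z)=\mathbb E[\zeta_w\mid Z],\qquad K_{ij}=\int_0^\infty \mathbb E|\psi^w_{ij}(Z)|^2\,dw. \tag{3}$$

The constants $K_{ij}$ depend only on the geometry, meaning the lattices and the field widths. Summing over ordered pairs of modules, including $i=j$, put

$$Q(t)=\frac14\sum_{\lambda_i^2,\ \lambda_j^2\,\le\,2Dt}R_iR_jK_{ij}. \tag{4}$$

**Theorem 1.** *Assume (2). For every $\varepsilon>0$ there is $g_0>0$, depending only on $\varepsilon$ and the geometry, such that if $\sup_iG_i\le g_0D$, then for all $t>0$*

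$$\left|\frac{\Delta^2(t)}{4t}-\sqrt{\big(D^2-Q(t)\big)_+}\,\right|\le\varepsilon D. \tag{5}$$

The square root has a simple interpretation. Suppose that finer modules leave unexplained a motion with diffusion constant $D'$. Informative pairs in the next module occur at a rate of order $R^2\lambda^2/D'$, and each removes a variance of order $\lambda^2$. Thus $D'$ falls by an amount of order $G^2/D'$, and its square falls by a fixed amount. Theorem 1 shows that this remains accurate over arbitrarily many modules, and that no other pattern of spikes contributes at leading order.

### The inverse-square allocation is marginal

The quantity $Q$ is comparable to the sum of the squared strengths. This sum decides whether the code can be outrun, even when the modules are not weak.

**Theorem 2.** *Assume (2). Then $\Delta^2(t)/t\to0$ as $t\to\infty$, for every $D$, if and only if*

$$\sum_i\big(R_i\lambda_i^2\big)^2=\infty. \tag{6}$$

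*If the sum is finite, then $\Delta^2(t)/(4Dt)\to1$ as $D\to\infty$, uniformly in $t$.*

With equal strengths $G$, the first $m$ octaves contribute $\kappa G^2m+O(G^2)$ to $Q$, where

$$\kappa=\frac14\sum_{i=0}^{p-1}\Bigg(\frac{K_{ii}}{\lambda_i^4}+2\sum_{j>i}\frac{K_{ij}}{\lambda_i^2\lambda_j^2}\Bigg).$$

The square root in Eq. (5) therefore vanishes after about $D^2/(\kappa G^2)$ octaves. This sets the resolution of the code.

**Theorem 3.** *Assume (2), and let $R_i=G/\lambda_i^2$ with $G>0$. For every $D$, the error $\Delta(t)$ increases to a finite limit $\Delta_\infty$. As $D/G\to\infty$,*

$$\log_2\frac{\Delta_\infty}{\lambda_0}=\big(1+o(1)\big)\,\frac{D^2}{\kappa G^2}. \tag{7}$$

Now consider $R_i\propto\lambda_i^{-\alpha}$ with $\alpha>0$. For $\alpha\le2$, discarding spikes reduces the code to that of Theorem 3. For $\alpha>2$, the sum in Eq. (6) converges. Hence **the error is bounded for every $D$ exactly when $\alpha\le2$.**

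Tracking at $\alpha=2$ is a collective effect. By Theorem 1, as $D/G\to\infty$, any set of $o(D^2/G^2)$ modules performs asymptotically no better than a decoder that receives no spikes. Yet the whole hierarchy keeps the error bounded forever. The cost is high: the local theory of Mosheiff et al. (2016) gives $\Delta\propto D^{1/4}$ for a fixed code, whereas beyond its range of validity $\Delta_\infty$ is exponential in $D^2$.

### Implications for readout

The asymptotics above are attained by a readout with two passes. The first runs from fine to coarse modules and estimates *motion*. It compares the phases of nearby spikes, after subtracting the motion already detected by finer modules. This pass suffices for Eq. (5).

The second pass uses the estimated motion to shift old spikes into the present frame. It then estimates *position* from population vectors, going from coarse to fine modules. In the weak regime, therefore, the fine modules must be read before the coarse ones become informative.

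## DISCUSSION

The inverse-square law was obtained by imposing a precision requirement on each module. We have shown that, in hierarchies satisfying (2), the same exponent is a threshold of the Bayesian decoder. No safety margin needs to be chosen, and global errors are fully included.

The closest result known to us concerns a different observation model. McCulloch and Nahum (2026) studied a diffusing target monitored by a planar array of noisy sensors. Using a replica renormalization argument supported by simulations, they found that tracking always succeeds, with an exponentially large error at weak signal. Their marginality comes from the dimension of space, whereas ours comes from the allocation of cells. Equation (5) also resembles diffusion in a critically correlated incompressible flow, where each scale *adds* a constant to the squared diffusivity (Armstrong et al., 2024). We share the strategy of induction over scales, but use no results of that work.

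Elements of the readout have precedents. These include motion detection by pairwise correlation (Hassenstein and Reichardt, 1956), compensation of spikes for inferred motion (Burak et al., 2010), and multiscale population vectors (Stemmler et al., 2015). Sreenivasan and Fiete (2011) used the continuity of trajectories to correct errors in grid codes.

Our analysis has three main limitations. First, the lower bounds use commensurability, so we have not proved Eqs. (5) and (7), or the necessity of (6), for a ratio of exactly $\sqrt2$. Boundedness under the inverse-square allocation does hold for aligned, self-similar grids with that ratio, because the even modules alone satisfy (2). Second, an infinite hierarchy with a continuum of phases is an idealization, although Theorem 1 also covers finitely many modules. Third, we give no rates of convergence. Equations (5) and (7) describe an overloaded code, while the numerical examples of Mosheiff et al. (2016) lie in the opposite regime.

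## EXPERIMENTAL PROCEDURES

### Units and elementary bounds

Choose units with $2D=1$ and $\lambda_0=1$. Write $g=\sup_iG_i$ and $P=4Q(t)$. Theorem 1 then states that $\Delta^2(t)/(2t)-\sqrt{(1-P)_+}\to0$ uniformly as $g\to0$.

Module $i$ lies in octave $k_i=\lfloor i/p\rfloor$, and we put $k_{ij}=\min(k_i,k_j)$. Positive constants $c,C$ may depend on the geometry and on auxiliary parameters already fixed, but never on the rates or on $t$.

Gaussian integration by parts gives $\psi^w_{ij}=-w\nabla\log f$, where $f$ is the periodic Gaussian density of $Z$. Thus $\psi_{ij}^w$ is continuous and $K_{ii}>0$. Since $\nabla\log f$ decays exponentially in $w$, the noiseless version of this formula gives

$$K_*=\int_0^\infty\mathbb E\,\big|\mathbb E[\zeta_w\mid\zeta_w\bmod\Gamma]\big|^2dw<\infty .$$

The variable $Z$ is a noisy function of $\zeta_w\bmod 2^{k_{ij}}\Gamma$. After rescaling, the integrand of $K_*$ therefore dominates that of $K_{ij}$, and

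$$K_{ij}\le16^{k_{ij}}K_*,\qquad R_iR_j16^{k_{ij}}\le C\,G_iG_j\,4^{-|k_i-k_j|}. \tag{8}$$

Consequently, for any set $I$ of modules,

$$c\sum_{i\in I}G_i^2\le\sum_{i,j\in I}R_iR_jK_{ij}\le C\sum_{i\in I}G_i^2. \tag{9}$$

Modules with $\lambda_i^2>t$ emit a spike before time $t$ with total probability $O(g)$, independently of $X$. Lowering their rates changes $\Delta^2(t)$ by $O(gt)$. In proving Theorem 1, we set these rates to zero for the upper bound, and to negligibly small positive values for the lower bound.

### Bands of modules

Fix an integer $\ell\ge1$ and an offset $r\in\{0,\dots,\ell-1\}$. For $n\in\mathbb Z$, put $a_n=2^{r+n\ell}$ and $\Gamma_n=a_n\Gamma$. *Band $n$* consists of the modules with $a_{n-1}<2^{k_i}\le a_n$.

Spikes from bands $\le n$ depend on position only modulo $\Gamma_n$. The total rate $\rho_n$ of the bands above $n$ satisfies

$$\rho_na_n^2\le Cg,\qquad \sum_n(\rho_na_n^2)^2\le C\sum_iG_i^2, \tag{10}$$

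by a geometric sum and Young's convolution inequality.

### Decoder with side information

For the lower bound, we let each spike of band $n$ also reveal the exact current position modulo $\Gamma_{n-1}$. Let $\mathcal H_n(s)$ consist of these enriched spikes from bands $\le n$ during $(0,s]$, together with $X_s\bmod\Gamma_n$. Denote the resulting posterior law of $X_s$ by $\mu_n(s)$, and its MSE by $V_n(s)$.

We repeatedly *cut* an interval by revealing $X\bmod\Gamma_n$ at intermediate times. Subtracting the position at the start of each piece turns its data into an independent copy of $\mathcal H_n$. The increments over the pieces are then conditionally independent.

Let $\mathcal F_n(s)$ add to $\mathcal H_n(s)$ the times and modules of all spikes above band $n$, with a cut at each of them. Let $W_n(s)$ be the corresponding MSE. Both $\mathcal H_n$ and $\mathcal F_n$ increase with $n$.

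The quantity $W_n(s)$ is the expected sum of $V_n$ over the gaps of a Poisson process of rate $\rho_n$. Complete gaps of length $x<s$ have intensity $(s-x)\rho_n^2e^{-\rho_nx}dx$, and $0\le V_n(x)\le2x$. Hence

$$|W_n(s)-2v_ns|\le \frac{C}{\rho_n},\qquad v_n=\frac{\rho_n^2}{2}\int_0^\infty e^{-\rho_nx}V_n(x)\,dx. \tag{11}$$

In particular, $v_n$ is nonincreasing. As $n\to-\infty$ the bands are empty and the lattices become fine, so $W_n(s)\to2s$ and $v_n\to1$.

### Motion decoder

An *odometer of stage $n$* is an estimate $M_t$ of the motion, with $M_0=0$, computed in time blocks of length $T$. The same rule gives its increments within every block, using only that block's spikes from bands $\le n$. The rule must be unchanged by a common translation of the phases, and must commute with rotation by $60^\circ$.

The residual $Y=X-M$ then has independent, identically distributed, symmetric block paths. The covariance of $Y_T$ has the form $uTI$, and we call $u$ the *rate* of the odometer. We further require

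$$\frac{a_n^2}{4}\le uT\le a_n^2,\qquad \mathbb E\exp\Big(\sup_{t\le T}\frac{|Y_t|}{b\,a_n}\Big)\le2, \tag{12}$$

where $b$ is a large absolute constant, fixed below. The choice $M=0$, $T=a_n^2$ is an odometer of rate 1 at any stage.

## SUPPLEMENTAL INFORMATION

### Mixing of the posterior

Assume $g\le1$, and fix $\ell$ and $\delta\in(0,1)$. Let $B$ be the Voronoi cell of the dual lattice $\Gamma^*=\{q:q\cdot\Gamma\subset2\pi\mathbb Z\}$, and put $B_n=B/a_n$. Let $\gamma_w$ be the random conditional law of $\zeta_w$ given $\zeta_w\bmod\Gamma$. For a law $\mu$ with characteristic function $\hat\mu$, define

$$F_0(\mu)=\sup\{|\hat\mu(q)|:q\in B\setminus2^{-\ell}B\}.$$

Since $\gamma_w$ charges a whole coset of $\Gamma$, we have $F_0(\gamma_w)<1$. By continuity, we can fix $\vartheta<1$ strictly larger than $\mathbb EF_0(\gamma_w)$ for all $w\in[\delta,1]$.

Put $\phi_n(s,q)=\mathbb E\,|\mathbb E[e^{\mathrm iq\cdot X_s}\mid\mathcal H_n(s)]|$. We call band $n$ *mixing* if $\phi_n(a_n^2,q)\le\vartheta$ for all $q\in B_n\setminus B_{n+1}$. Bands with $a_n<1$ are mixing, because their rescaled posterior is $\gamma_1$.

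Finally, let $L_n(s)$ be the decrease in MSE when $X_s\bmod\Gamma_{n+1}$ is added to $\mathcal H_n(s)$.

**Lemma 1.** *Suppose that all bands below $m$ are mixing. For $n<m$:*

*(a) $\phi_n(s,q)\le Ce^{-cs|q|^2}$ for $q\in B_n\setminus B_m$.*

*(b) Given $\mathcal H_n(s)$, the class of $X_s$ modulo $\Gamma_{n+1}$ is within mean total variation distance $Ce^{-cs/a_n^2}$ of the uniform law on its $4^\ell$ possible values. Also, $L_n(s)\le Ca_n^2e^{-cs/a_n^2}$.*

*(c) $v_n-v_{n+1}\le Cg$. Moreover, for all $n\le m$,*

$$|W_n(s)-2v_ns|\le C\big(a_n^2+\sqrt g\,s\big). \tag{13}$$

*Proof.* (a) By Jensen's inequality and cutting, $\phi_n(s,q)$ increases with $n$ and is submultiplicative in $s$. Choose $j\in[n,m)$ with $q\in B_j\setminus B_{j+1}$. Then $\phi_n(s,q)\le\vartheta^{\lfloor s/a_j^2\rfloor}$, and $|q|\le C/a_j$.

(b) Each nontrivial character of $\Gamma_n/\Gamma_{n+1}$ has a representative in $B_n\setminus B_{n+1}$. Finite Fourier inversion gives the first claim.

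For the second, split $X_s=S_1+S_2$ at time $s/2$, and let $\chi=X_s\bmod\Gamma_{n+1}$. Put

$$\tilde S_1=S_1-\mathbb E[S_1\mid\mathcal H_n(s)],\qquad e_1=\mathbb E[\tilde S_1\mid\mathcal H_n(s),\chi].$$

Condition on the full path and spikes of the first half, and on the copy of $\mathcal H_n$ for the second half. This determines $\mathcal H_n(s)$ and $\tilde S_1$. It leaves $\chi$ within mean distance $\eta\le Ce^{-cs/a_n^2}$ of a uniform law that depends only on $\mathcal H_n(s)$.

In the identity $\mathbb E|e_1|=\mathbb E[\tilde S_1\cdot e_1/|e_1|]$, replacing $\chi$ by a sample from that uniform law makes the right side zero. Cauchy–Schwarz therefore gives $\mathbb E|e_1|\le2\sqrt{s\eta}$. Since $\mathbb E|e_1|^4\le Cs^2$, Hölder's inequality gives $\mathbb E|e_1|^2\le Cs\eta^{1/3}$. The same holds for the analogous $e_2$, and $L_n(s)=\mathbb E|e_1+e_2|^2$.

(c) Revealing every gap increment modulo $\Gamma_{n+1}$ is at least as informative as passing from $\mathcal F_n$ to $\mathcal F_{n+1}$. By (b),

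$$0\le W_n(s)-W_{n+1}(s)\le Ca_n^2(1+\rho_ns),\qquad 0\le v_n-v_{n+1}\le C\rho_na_n^2. \tag{14}$$

Let $n'\le n$ be the largest index with $\rho_{n'}\ge a_n^{-2}$. Equation (11) bounds $|W_{n'}(s)-2v_{n'}s|$ by $Ca_n^2$. If no such index exists, let $n'\to-\infty$, so that this difference tends to zero. In either case,

$$\sum_{n'\le j<n}\rho_ja_j^2\le Cg+\sum_{j<n}\min(Cg,\,a_j^2/a_n^2)\le C\sqrt g .$$

Summing (14) from $n'$ to $n-1$ proves (13). ∎

The next lemma shows that mixing at finer scales makes the posterior Gaussian at the current scale.

**Lemma 2.** *Consider a sequence of codes with $g\to0$, and indices $m$ such that all bands below $m$ are mixing and $v_m\to v>0$. Rescale space and time so that $a_m=1$. Let $F$ be a translation-invariant function of laws carried by cosets of $\Gamma$. Suppose that $F$ is continuous in the quadratic Wasserstein metric and that $|F(\mu)|\le C(1+\operatorname{Var}\mu)$. Then, for each $s>0$,*

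$$\mathbb EF(\mu_m(s))\to\mathbb EF(\gamma_{vs}).$$

*Proof.* Let $n=m-J$ and $a=a_n=2^{-\ell J}$. Limits are taken first as $g\to0$ and then as $J\to\infty$. With probability tending to one, no band above $n$ spikes during $(0,s]$. Lemma 1(c) therefore gives, for each fixed $x\le s$,

$$\limsup_{g\to0}|V_n(x)-2vx|\le Ca^2 .$$

Cut $(0,s]$ into $N=1/a$ equal pieces. Let $\bar X$ be the mean of $\mu_n(s)$, and $\bar X'$ the posterior mean after cutting. Then

$$\mathbb E|\bar X'-\bar X|^2=V_n(s)-NV_n(s/N)\to0 .$$

After cutting, $X_s-\bar X'$ is a sum of $N$ conditionally independent centered vectors. Their conditional covariances are independent and identically distributed, with second moments $O(N^{-2})$. By rotation symmetry their mean is $\frac12V_n(s/N)I$, so their sum tends in probability to $vsI$. The conditional third absolute moments have total expectation $O(N^{-1/2})$.

Lyapunov's theorem now shows that the conditional characteristic function of $X_s-\bar X'$ tends in probability to $e^{-vs|q|^2/2}$. Averaging over the information in the cuts, and replacing $\bar X'$ by $\bar X$, gives

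$$\mathbb E\,\Big|\mathbb E\big[e^{\mathrm iq\cdot(X_s-\bar X)}\mid\mathcal H_n(s)\big]-e^{-vs|q|^2/2}\Big|\to0\quad\text{for each }q.$$

By Lemma 1(a) and dominated convergence, the integral of this expression over $B_n$ also tends to zero. Apply Fourier inversion on the supporting coset of $\Gamma_n$. The atoms of $\mu_n(s)$, divided by the cell area, approach the density of $\mathcal N(\bar X,vsI)$ uniformly, in probability. Hence $\mu_n(s)$ approaches, in total variation, the law on this coset with weights proportional to that density.

In the absence of spikes above band $n$, we obtain $\mu_m(s)$ by sampling from $\mu_n(s)$ and conditioning on the class of the sample modulo $\Gamma$. This operation at most doubles total variation errors, on average. For the discretized Gaussian shifted by $-\bar X$, its output converges in law to $\gamma_{vs}$, by Riemann sums. The same is therefore true of $\mu_m(s)$ shifted by $-\bar X$.

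Finally, $\mathbb E|X_s-\bar X|^4\le Cs^2$. This upgrades the convergence to the Wasserstein metric and makes $F(\mu_m(s))$ uniformly integrable. ∎

It follows that **for sufficiently small $g$, every band with $v_n\ge\delta$ is mixing.** Otherwise, take a sequence of counterexamples with $g\to0$, and let $m$ be the first band that is not mixing in each. Along a subsequence, $v_m\to v\in[\delta,1]$. Lemma 2 with $F=F_0$ and $s=1$ then contradicts the choice of $\vartheta$.

### Information gained from one band

Let $i,j$ be modules above band $n$. For a law $\mu$ on a coset of $\Gamma_n$, draw $S\sim\mu$ and an independent uniform $U\in\Gamma_n/\Gamma_{n+1}$. Observe a report of module $i$ at position $U$, and a report of module $j$ at $U+S$. Reports follow Eq. (1) in band $n+1$, and give the exact position modulo $\Gamma_{n+1}$ in higher bands.

Let $\Psi_{ij}(\mu)$ be the resulting decrease in the MSE of $S$. It meets the conditions on $F$ in Lemma 2. Define

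$$K^n_{ij}=\int_0^\infty\mathbb E\,\Psi_{ij}(\gamma^n_w)\,dw,$$

where $\gamma_w^n$ is the law of $\zeta_w$ given $\zeta_w\bmod\Gamma_n$.

**Lemma 3.** *As $g\to0$, uniformly over codes, offsets and indices with $v_n\ge\delta$,*

$$v_n^2-v_{n+1}^2\le\sum_{i,j\text{ above band }n}R_iR_jK^n_{ij}+o(1)\,(\rho_na_n^2)^2. \tag{15}$$

*Proof.* Rescale so that $a_n=1$, and put $\tau=g^{-1/2}$. By compactness we may assume $v_n\to v\in[\delta,1]$. Consider the gaps between spikes above band $n$. Call a gap *isolated* if its length is at most $\tau$ and the two gaps on each side of it are longer than $\tau$.

In addition to $\mathcal F_{n+1}$, reveal $X\bmod\Gamma_{n+1}$ at all these spikes, except at the ends of isolated gaps. The data now split into independent groups. Each group is a single gap, or a triple centered on an isolated gap. We bound the decrease in MSE relative to $\mathcal F_n$.

A single gap of length $x$ contributes $L_n(x)$. Since $\rho_n\tau\le C\sqrt g$, single gaps contribute per unit time at most

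$$\rho_n^2\int_\tau^\infty L_n(x)\,dx+4\rho_n^3\tau\int_0^\tau L_n(x)\,dx=o(\rho_n^2).$$

Consider a triple with increments $S_-,S,S_+$, whose middle gap has length $x$ and is bounded by modules $i,j$. By Lemma 1(b), it contributes at most $Ce^{-cx}$. The new observations are the reports at $S_-$ and $S_-+S$, and the class of $S_-+S+S_+$ modulo $\Gamma_{n+1}$.

Again by Lemma 1(b), the posterior means of $S_\pm$ change by $o(1)$ in $L^2$, and their classes are uniform up to total variation $o(1)$. Fourth moments are bounded, so replacing these classes by exactly uniform ones changes the MSE of $S$ by $o(1)$. The last observation then becomes uninformative, and the first two are those that define $\Psi_{ij}$. For fixed $x$, the triple thus contributes $\mathbb E\Psi_{ij}(\mu_n(x))+o(1)$. By Lemma 2, this tends to $\mathbb E\Psi_{ij}(\gamma_{vx})$.

Such triples occur at a rate of at most $R_iR_j\,dx$. There are only finitely many distinct rescaled functions $\Psi_{ij}$, so dominated convergence gives

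$$2(v_n-v_{n+1})\le v_n^{-1}\sum_{i,j}R_iR_jK^n_{ij}+o(\rho_n^2).$$

To finish, use $v_n^2-v_{n+1}^2\le2v_n(v_n-v_{n+1})$. ∎

We next show that the side information has a negligible effect when bands are wide.

**Lemma 4.** *Suppose $\sum_iG_i^2<\infty$. There is an offset for which*

$$\sum_n\ \sum_{i,j\text{ above band }n}R_iR_jK^n_{ij}\le\sum_{i,j}R_iR_jK_{ij}+\epsilon(\ell)\sum_iG_i^2,$$

*where $\epsilon(\ell)$ does not depend on the rates and tends to zero as $\ell\to\infty$.*

*Proof.* Fix $i,j$ and write $k=k_{ij}$. The law of the two reports depends on $S$ only modulo $\min(2^k,a_{n+1})\Gamma$. This is immediate if $k=k_j$. If $k=k_i$, it follows by using $U+S$ as the uniform variable. Thus

$$K^n_{ij}\le K_*\min(2^k,a_{n+1})^4,$$

with the corresponding domination of the integrands.

Let $n$ be the last index with $a_n<2^k$, and write $2^k=2^ha_n$. Earlier indices contribute at most $2K_*16^{k-h}$ in total.

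Suppose that $i,j$ both lie in band $n+1$. The integrand of $K_{ij}^n$ is at most

$$\mathbb E\,\big|\mathbb E[\zeta_w\mid\zeta_w\bmod\Gamma_n,\theta,\theta']\big|^2,$$

where $\theta,\theta'$ are the reports. This conditional mean is a ratio of Riemann sums over $(y,U)$, with mesh of order $2^{k-h}$ and weight

$$e^{-|y|^2/2w}f_i(\theta-U)f_j(\theta'-U-y).$$

Here $f_i,f_j$ are the positive periodic Gaussian noise densities. In units of $2^k$, the ratio converges uniformly, as $h\to\infty$, to the ratio of integrals. Integration over $U$ retains only the Fourier modes common to both lattices, so the limit is $\psi^w_{ij}(\theta'-\theta)$. Dominated convergence gives $K^n_{ij}\le K_{ij}+o(16^k)$ as $h\to\infty$.

For a uniformly random offset, $h$ is uniform on $\{1,\dots,\ell\}$. The two modules lie in different bands with probability at most $|k_i-k_j|/\ell$. The average of $\sum_nK^n_{ij}$ is therefore at most $K_{ij}+16^k\epsilon_{ij}(\ell)$. The errors $\epsilon_{ij}(\ell)$ are uniformly bounded, tend to zero, and depend only on $i\bmod p$ and $j-i$. Summing with Eq. (8) proves the bound on average, and hence for some offset. ∎

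### Lower bound in Theorem 1

If $1-P<2\delta^2$, the lower bound holds trivially to within $2\delta$. Otherwise $P\le1$, and Eq. (9) bounds $\sum_iG_i^2$ by a constant.

Choose $\ell$ so that the error in Lemma 4 is at most $\delta^2/2$. Then take $g$ so small that the errors in Eq. (15) sum to at most $\delta^2/2$, using Eq. (10). Since $v_n\to1$ as $n\to-\infty$, induction gives

$$v_n^2\ge1-P-\delta^2\ge\delta^2\quad\text{for every }n.$$

With $C$ as in Eq. (13), take the largest $n$ such that $Ca_n^2\le\delta t$. Then $\rho_nt=O(g)$. Unless a band above $n$ spikes before time $t$, all the actual data are contained in $\mathcal F_n(t)$. Hence

$$\frac{\Delta^2(t)}{2t}\ge\frac{W_n(t)}{2t}-\rho_nt\ge\sqrt{1-P}-2\delta-O(\sqrt g).$$

Since $\delta$ is arbitrary, the lower bound follows. ∎

### Construction of the motion decoder

**Lemma 5.** *If (12) holds, $b\ge8$ and $N\ge b^4$, then, with an absolute constant $C_0$,*

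$$\mathbb E\exp\Big(\sup_{t\le NT}\frac{|Y_t|}{a_n\sqrt N}\Big)\le C_0 .$$

*Proof.* A coordinate $y$ of $Y_T/a_n$ is symmetric, with $\mathbb Ey^2\le1$ and $\mathbb E|y|^j\le2\,j!\,b^j$. Thus

$$\mathbb Ee^{4y/\sqrt N}\le1+\frac8N+2\sum_{j\ge4}\Big(\frac{4b}{\sqrt N}\Big)^j\le1+\frac{1032}{N}.$$

Doob's inequality, applied to both signs of each coordinate, bounds $\mathbb E\exp\big(2\max_{j\le N}|Y_{jT}|/(a_n\sqrt N)\big)$ by an absolute constant.

Let $H$ be the largest displacement within any of the $N$ blocks, measured from the start of that block. Equation (12) and Jensen's inequality give $\mathbb Ee^{2H/(a_n\sqrt N)}\le(2N)^{2b/\sqrt N}$. This is bounded because $b\le N^{1/4}$. Cauchy–Schwarz combines the two estimates. ∎

Fix an integer $b\ge8$ so large that $(e^{1/2}C_0)^{2/b}\le2$ and that $M=0$ satisfies (12). Given $J$, call a module of band $n+1$ *interior* if $2^Ja_n\le2^{k_i}\le2^{-J}a_{n+1}$.

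**Lemma 6.** *For every $\varepsilon\in(0,1)$ there is $J$ such that, for each sufficiently large $\ell$, there is $g_1>0$ with the following property. Suppose that an odometer of stage $n$ has rate $u$, and that $G_i\le g_1u$ throughout band $n+1$. Then there is an odometer of stage $n+1$ whose rate $u'\in[u/2,u]$ satisfies*

$$u^2-u'^2\ge(1-\varepsilon)\sum_{i,j\text{ interior}}R_iR_jK_{ij}. \tag{16}$$

*Proof.* We choose parameters in order: a large $A$, then $J$, then $\ell$, and finally a small $g_1$. Put $N=\lfloor a_{n+1}^2/(uT)\rfloor$ and $T'=NT$. Then $4^\ell\le N\le4^{\ell+1}$ and $a_{n+1}^2/2\le uT'\le a_{n+1}^2$.

Retain the old estimate, with the following correction. Suppose that a block of length $T'$ contains exactly two spikes of band $n+1$, at times $s<t$, from interior modules $i,j$. Put $k=k_{ij}$ and $w=u(t-s)$. If $|k_i-k_j|\le A$ and $4^k/A\le w\le A4^k$, add to the estimate, at the end of the block,

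$$\psi=\psi^w_{ij}\big(\theta_t-\theta_s-(M_t-M_s)\big).$$

The argument equals $Y_t-Y_s+\xi'-\xi$ modulo $\Lambda_i+\Lambda_j$. The rule has the required symmetries. Also, $|\psi|\le C(A)2^k\le a_{n+1}$ for large $J$.

Condition on the times and modules of the pair, which are independent of $Y$. The correction lowers the block MSE by $\mathbb E[2\psi\cdot Y_{T'}-|\psi|^2]$. Old blocks disjoint from $[s,t]$ have mean zero and are independent of $\psi$. Replacing $Y_{T'}$ by $Y_t-Y_s$ therefore costs at most $C(A)2^ka_n\le C(A)4^k2^{-J}$.

Up to an $L^2$ error $O(a_n)$, the increment $Y_t-Y_s$ is a sum of at least $4^J/A-2$ independent block increments. By (12) these have uniformly bounded normalized moments, and their total covariance is $(w+O(a_n^2))I$. The central limit theorem shows that the decrease in MSE is

$$\mathbb E\big[2\psi^w_{ij}(Z)\cdot\zeta_w-|\psi_{ij}^w(Z)|^2\big]+o(4^k)=\mathbb E|\psi^w_{ij}(Z)|^2+o(4^k).$$

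The error is uniform as $J\to\infty$, because the rescaled functions $\psi^w_{ij}$ form a compact family of continuous functions.

The pair has probability density $R_iR_je^{-RT'}ds\,dt$, where $R$ is the total rate of the band. Here $RT'\le C4^\ell g_1$ and $(t-s)/T'\le2A4^{-J}$, so both quantities are small. Integrating over the two times gives

$$2u(u-u')=\sum_{i,j\text{ interior}}R_iR_jK_{ij}+o(1)\sum_{i\text{ interior}}G_i^2 .$$

The omitted values of $w$ and of $|k_i-k_j|$ are controlled, as $A\to\infty$, by Eq. (8) and the domination preceding it. By Eq. (9), the error is an arbitrarily small fraction of the main term, and the main term is at most $C\ell g_1^2u^2$. Thus $u'\le u$, the ratio $u'/u$ is close to 1, and (16) follows.

The first condition in (12) now holds at stage $n+1$. For the second, use $a_n\sqrt N\le2a_{n+1}$ and Lemma 5. The new residual $Y'$ satisfies $\mathbb E\exp\big(\sup_{t\le T'}|Y'_t|/(2a_{n+1})\big)\le e^{1/2}C_0$. Jensen's inequality and the choice of $b$ complete the proof. ∎

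### Upper bound in Theorem 1

Two modules are interior to a common band for all but a fraction $(2J+|k_i-k_j|)/\ell$ of the offsets. By Eqs. (8) and (9), for large $\ell$ there is an offset whose interior pairs carry at least $(1-\varepsilon)P$.

Assume $g\le g_1\varepsilon$. Start with $M=0$ at a stage where $a_n^2<\min(1,\varepsilon^2t)$. Apply Lemma 6 until either $u<\varepsilon$ or $a_{n+1}^2>\varepsilon^2t$. In the latter case only a bounded number of modules remain unused, and they contribute $O(g^2)$ to $P$. Therefore

$$u^2\le\max\big\{\varepsilon^2,\ 1-(1-\varepsilon)^2P+O(g^2)\big\}.$$

In both cases $u\ge\varepsilon/2$, so $T\le2\varepsilon t$. Estimate $X_t$ by the value of $M$ at the last block boundary before $t$. This gives $\Delta^2(t)\le2ut+2T\le2t(u+2\varepsilon)$. Since $\varepsilon$ is arbitrary, Theorem 1 is proved. ∎

### Proof of Theorem 2

If $\sum_iG_i^2<\infty$, apply Theorem 1 and Eq. (9).

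Otherwise, fix the parameters of Lemma 6 with $\varepsilon=1/2$ and $\ell>2J$. The sum diverges over some residue class of $k_i$ modulo $\ell$. Choose an offset that makes this class interior. At each stage, discard spikes at random to reduce $G_i$ to $\min(G_i,g_1u)$, and apply Lemma 6.

If the rates stayed above some $u_*>0$, the total decrease in $u^2$ would be at least $c\sum\min(G_i,g_1u_*)^2$, summed over that class. This sum is infinite, so $u\to0$. At every stage, $\limsup_{t\to\infty}\Delta^2(t)/(2t)\le u$, which proves the claim. ∎

### Proof of Theorem 3

Put $m_*=D^2/(\kappa G^2)=1/(4\kappa G^2)$.

*Lower bound.* For $t'>t$, revealing $X_{t'-t}$ reduces the problem at time $t'$ to the problem at time $t$. Hence $\Delta$ is nondecreasing. At $t=4^{(1-\varepsilon)m_*}$ we have $P\to1-\varepsilon$ as $G\to0$. Theorem 1 gives $\Delta_\infty^2\ge\sqrt\varepsilon\,4^{(1-\varepsilon)m_*}$ for small $G$.

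*Upper bound: motion.* Now let $G>0$ be arbitrary, and use offset zero. Fix $\varepsilon$ and the parameters of Lemma 6. Take $\ell$ so large that the interior sum in each band $n\ge1$ is at least $(1-\varepsilon)\,4\kappa\ell G^2$. Start with $M=0$ at stage 0, and thin each successive band to the common strength $\min(G,g_1u)$.

While $u\ge G/g_1$, each band lowers $u^2$ by at least $(1-\varepsilon)^2\ell/m_*$. Thereafter each band lowers it by a fixed fraction. So there is a stage $n_0$, with $a_{n_0}=2^m$, such that the rates $u_n$ satisfy

$$m\le\frac{m_*}{(1-\varepsilon)^2}+\ell,\qquad u_n\le\frac G{g_1}e^{-c(n-n_0)}\quad(n\ge n_0). \tag{17}$$

*Upper bound: phases.* Fix $t$. We may use windows that extend to negative times, since the decoder can simulate an independent past trajectory ending at the origin, together with its spikes.

For each octave $k=m+j$ with $j\ge1$, run the odometer of stage $n=n_0+\lfloor j/(2\ell)\rfloor$ over $N$ blocks ending at $t$, where

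$$N=\max\{b^4,\ \lceil j^24^k/(GT)\rceil\}.$$

By (12) and (17),

$$a_n^2N\le Ca_n^2+4u_nj^24^k/G\le C4^ke^{-cj}.$$

For any fixed $\eta'>0$, Lemma 5 then gives $|Y_t-Y_s|\le\eta'2^k$ throughout the window, except with probability at most $Ce^{-cj^2}$.

Each module of octave $k$ emits a Poisson number of spikes in this window, with mean at least $cj^2$. Correct their phases to

$$\theta_s+M_t-M_s=X_t+\xi-(Y_t-Y_s)\pmod{\Lambda_i}.$$

For each $q$ in a shortest basis of $\Lambda_i^*$, average $e^{\mathrm iq\cdot\theta}$ over the corrected phases. By Hoeffding's inequality and a small choice of $\eta'$, this population vector lies within any prescribed fixed distance of $e^{\mathrm iq\cdot X_t}e^{-\sigma_i^2|q|^2/2}$, except with probability at most $Ce^{-cj^2}$.

These characters separate the points of the compact torus $\mathbb R^2/2^k\Gamma$, and the geometry is the same in every octave. We therefore obtain an estimate $\hat\theta_k$ such that

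$$\operatorname{dist}(X_t-\hat\theta_k,\,2^k\Gamma)\le\eta2^k, \tag{18}$$

except with probability at most $Ce^{-cj^2}$. Here $\eta$ is one seventh of the shortest nonzero length in $\Gamma$. The constants do not depend on $G$ or $t$.

*Upper bound: position.* Find the smallest $\hat k>m$ for which some point satisfies (18), in place of $X_t$, for all $k\ge\hat k$. Output such a point $\hat x$.

Let $k_*>m$ be the smallest index from which (18) always holds for the true position. Then $\hat k\le k_*$ and $\mathbb E4^{k_*}\le C4^m$. For every $k\ge k_*$, the error $z=\hat x-X_t$ lies within $2\eta2^k$ of a point of $2^k\Gamma$.

If $|z|\le2\eta2^{k+1}$, that lattice point has length at most $6\eta2^k$, so it is zero. Thus $|z|\le2\eta2^k$. Descending from large $k$ gives $|z|\le2\eta2^{k_*}$.

Consequently $\Delta^2(t)\le C4^m$ for every $t$, and $\Delta_\infty$ is finite. Combining Eq. (17) with the lower bound, and letting $G\to0$ and then $\varepsilon\to0$, proves Eq. (7). ∎

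## REFERENCES

Armstrong, S., Bou-Rabee, A., Kuusi, T., 2024. Superdiffusive central limit theorem for a Brownian particle in a critically-correlated incompressible random drift. arXiv:2404.01115.

Burak, Y., Rokni, U., Meister, M., Sompolinsky, H., 2010. Bayesian model of dynamic image stabilization in the visual system. Proc Natl Acad Sci USA 107, 19525–19530.

Dorrell, W., Whittington, J.C.R., 2026. If grid cells are the answer, what is the question? A review of normative grid cell theory. arXiv:2601.12424.

Fiete, I.R., Burak, Y., Brookings, T., 2008. What grid cells convey about rat location. J Neurosci 28, 6858–6871.

Hafting, T., Fyhn, M., Molden, S., Moser, M.-B., Moser, E.I., 2005. Microstructure of a spatial map in the entorhinal cortex. Nature 436, 801–806.

Hassenstein, B., Reichardt, W., 1956. Systemtheoretische Analyse der Zeit-, Reihenfolgen- und Vorzeichenauswertung bei der Bewegungsperzeption des Rüsselkäfers Chlorophanus. Z Naturforsch B 11, 513–524.

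Mathis, A., Herz, A.V.M., Stemmler, M.B., 2012. Resolution of nested neuronal representations can be exponential in the number of neurons. Phys Rev Lett 109, 018103.

McCulloch, E., Nahum, A., 2026. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.

Mosheiff, N.W., Agmon, H., Moriel, A., Burak, Y., 2016. An efficient coding theory for a dynamic trajectory predicts non-uniform allocation of grid cells to modules in the entorhinal cortex. arXiv:1601.02948.

Sreenivasan, S., Fiete, I.R., 2011. Grid cells generate an analog error-correcting code for singularly precise neural computation. Nat Neurosci 14, 1330–1337.

Stemmler, M., Mathis, A., Herz, A.V.M., 2015. Connecting multiple spatial scales to decode the population activity of grid cells. Sci Adv 1, e1500816.

Stensola, H., Stensola, T., Solstad, T., Frøland, K., Moser, M.-B., Moser, E.I., 2012. The entorhinal grid map is discretized. Nature 492, 72–78.

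Wei, X.-X., Prentice, J., Balasubramanian, V., 2015. A principle of economy predicts the functional architecture of grid cells. eLife 4, e08362.
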